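# Superposition operators, Besicovitch sets and nonsmooth necessary conditions for optimal control of evolution equations in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled semilinear evolution equations in $L_p$, $1\le p<\infty$, are studied, with an arbitrary strongly continuous semigroup and a pointwise, globally Lipschitz nonlinearity. For $p<2$, the uniformity of directional derivative containers required by Seierstad (1999) is automatic, and the variational inclusion holds in norm. For $p>2$ the inclusion holds weakly, but may fail in norm. For $p\ne2$, a maximum principle with pointwise Clarke Jacobians and an arbitrarily small error is proved for smooth criteria and finitely many smooth terminal conditions (when $p<2$, over equi-integrable families of variations). For constant coefficient symmetric hyperbolic systems in $L_2$, these conditions are valid for all such nonlinearities if and only if the coefficient matrices commute. They fail for the wave equation in dimension at least two, with a Lipschitz term depending on time, position and velocity. The counterexample is built on Besicovitch sets.

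**Content**

1. Introduction
2. Notation and terminology
3. The control system
4. Necessary conditions for optimality
5. Equi-integrable sets and d.d. containers
6. Generalized variational equations
7. Proof of the maximum principle
8. Waves carried by Besicovitch sets
9. Proof of Theorem 3

Appendix

## 1. Introduction

This paper concerns the optimal control of mild solutions of

$$\partial x/\partial t=Ax+f(t,\omega,x(t,\omega)),\qquad t\in[0,T],\ \omega\in\Omega, \tag{1}$$

in $L_p(\Omega,\mathbb R^n)$. Here $A$ generates a strongly continuous semigroup, and the control selects $f$ from a family of functions that are Lipschitz continuous in the last argument.

Seierstad (1999) treats such equations by means of directional derivative containers, that is, sets which the difference quotients approach. His model example (Section 8 and Appendix J there) is a superposition operator on $L_2$ or $L_p$, whose container consists of the functions lying between the Dini derivatives. His Theorem 1, however, requires the containers to be *uniform* over all solutions of the variational inclusion, and these solutions need not form a compact set. This raises a question which does not seem to have been asked. Does the model example satisfy the hypothesis, and if not, do the necessary conditions survive?

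The answer depends on $p$. For $p<2$ the hypothesis always holds. For $p>2$ the variational inclusion can fail in norm, but the necessary conditions for smooth criteria survive. For $p=2$ they can be false, even with a free end, a scalar control and a linear criterion. Among constant coefficient symmetric hyperbolic systems, this happens exactly when the coefficient matrices do not commute. The acoustic equations in two or more dimensions and Maxwell's equations are therefore examples.

The reason is that pointwise difference quotients converge uniformly only outside a set of small measure. A nonsmooth term can emit oscillations, and a semigroup on $L_2$ can focus them on that small set and then spread them out again. When $p\neq2$, one of these two steps is impossible.

As far as I know, earlier necessary conditions for nonsmooth equations of type (1) depend on compactness, on directional differentiability, or on the uniformity hypothesis. Smoothing combined with compactness is used in Tiba (1990) and Barbu (1993). Seierstad (1997) assumes compact sets of difference quotients. Directional derivatives are used in Meyer and Susu (2017) and, for elliptic equations, in Christof et al. (2018). None of these assumptions is made below when $p\ne2$.

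Several tools are borrowed. Section 6 uses the iteration of Filippov (1967), and Section 7 combines the mollification of Warga (1975) with Ekeland's principle. Lemma 1 is a known fact about $L_p$, in the line of Kadec and Pełczyński (1962). Placing wave packets on a Besicovitch set is the idea of Fefferman (1971), and the lines in Lemma 5 are essentially those in Keich (1999). The commutativity condition is the one that Brenner (1966) found for well-posedness in $L_p$, $p\neq2$. Here it appears in $L_2$, where the equations are always well posed.

## 2. Notation and terminology

Let $J=[0,T]$, let $\Omega$ be a $\sigma$-finite measure space with separable $L_1$, and put $Z=J\times\Omega$. Let $X=L_p(\Omega,\mathbb R^n)$, $1\le p<\infty$, and let $p'$ be the conjugate exponent. The space $L_p(Z,\mathbb R^n)=L_p(J,X)$ is written $L_p(Z)$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|$ the norm of the function space at hand.

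A set $DE(x)(v)$ is a *directional derivative container* (d.d. container) of a map $E$ if the distance from $(E(x+rv)-E(x))/r$ to it tends to $0$ as $r\searrow0$. It is *uniform* on a set of directions $v$ if the convergence is uniform on that set.

Let $k:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous of rank $L$. Its Clarke Jacobian is written $\partial k(y)$. The set of cluster points of $(k(y+rv)-k(y))/r$ as $r\searrow0$ is written $D^*k(y)(v)$. For $n=1$ it is the interval between the Dini derivatives. It is nonempty and compact, and as a function of $v$ it is positively homogeneous and Lipschitz continuous of rank $L$ in the Hausdorff metric. By compactness of the unit sphere,

$$\operatorname{dist}\big(k(y+v)-k(y),\,D^*k(y)(v)\big)=o(|v|)\quad\text{as }v\to0. \tag{2}$$

When $k,y,v$ depend measurably on a parameter, both set functions are measurable, so nearest points in them can be selected measurably (Aubin and Frankowska (1990), Chapter 8).

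A subset $W$ of an $L_p$-space is *equi-integrable* if for each $\varepsilon>0$ there is an $h\ge0$ in $L_p$ with $\|(|w|-h)_+\|\le\varepsilon$ for all $w\in W$. A bounded set fails to be equi-integrable if and only if $\inf_k\|1_{E_k}w_k\|>0$ for some $w_k\in W$ and some disjoint sets $E_k$ (Meyer-Nieberg (1991), Section 3.6). For equi-integrable $W$, dominated convergence gives

$$\sup_{w\in W}\|\gamma_kw\|\to0\quad\text{if the }\gamma_k\text{ are uniformly bounded and }\gamma_k\to0\text{ a.e.} \tag{3}$$

## 3. The control system

Let $S(t)$ be a strongly continuous semigroup on $X$, and put $(Kw)(t)=\int_0^tS(t-s)w(s)\,ds$. The operator $K$ is bounded from $L_p(Z)$ into $C(J,X)$, and is also regarded as an operator on $L_p(Z)$. Let $F$ be a family of functions $f:Z\times\mathbb R^n\to\mathbb R^n$, and write $f(x)$ for $(s,\omega)\mapsto f(s,\omega,x(s,\omega))$. The state equation is

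$$x=S(\cdot)x_0+Kf(x), \tag{4}$$

and the problem is

$$\max\ \phi(x(T))\quad\text{subject to (4)},\quad G(x(T))\in C,\quad f\in F. \tag{5}$$

Let $\sigma(f,f')$ be the outer measure of $\{s:f(s,\cdot,\cdot)\ne f'(s,\cdot,\cdot)\}$. The following is assumed.

> Each $f\in F$ is measurable in $(s,\omega)$, is Lipschitz continuous of rank $L$ in the last argument, and satisfies $\|f(s,\cdot,0)\|\le M$ for all $s$. The family $F$ is $\sigma$-complete and closed under switching: $1_If+(1-1_I)f'\in F$ for $f,f'\in F$ and measurable $I\subset J$. $\qquad(6)$

> The maps $\phi:X\to\mathbb R$ and $G:X\to\mathbb R^\nu$ are continuously Fréchet differentiable and Lipschitz continuous on bounded sets. The set $C\subset\mathbb R^\nu$ is closed and convex. $\qquad(7)$

For each $f\in\operatorname{co}F$, (4) has a unique solution $x^f\in C(J,X)$. Fix $f^*\in F$, and put

$$x^*=x^{f^*},\qquad b_f=f(x^*)-f^*(x^*),\qquad f^\delta=\delta f+(1-\delta)f^*,\qquad z_\delta=(x^{f^\delta}-x^*)/\delta .$$

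Let $D(v)$ and $\partial f^*$ denote the set functions on $Z$ obtained by applying $D^*$ and $\partial$ to $f^*(s,\omega,\cdot)$ at $x^*(s,\omega)$. Let $Q(f)$ be the set of solutions of the *variational inclusion*

$$q=K(w+b_f),\qquad w\in L_p(Z),\qquad w\in D(q)\text{ a.e.} \tag{8}$$

For $\psi\in X^*$ and a bounded measurable matrix field $B$ on $Z$, the *costate* $\pi_B\in L_{p'}(Z)$ is the solution of

$$\pi_B(s)=S(T-s)^*\psi+\int_s^TS(t-s)^*B(t)^{\top}\pi_B(t)\,dt, \tag{9}$$

in the weak* sense if $p=1$. Equivalently, $\langle\pi_B,b\rangle=\psi(q(T))$ whenever $q=K(Bq+b)$.

Two properties of the semigroup will be used.

> **(N)** $K$ maps equi-integrable subsets of $L_p(Z)$ to equi-integrable sets.
>
> **(N\*)** $p>1$, and $K^*$ does the same in $L_{p'}(Z)$.

By Lemma 1 below, *every semigroup satisfies* (N) *if $p<2$, and* (N\*) *if $p>2$.*

## 4. Necessary conditions for optimality

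For $s\in J$ and $x,v\in X$, let $Df^*(s,x)(v)$ be the set of $w\in X$ with $w(\omega)\in D^*f^*(s,\omega,\cdot)(x(\omega))(v(\omega))$ a.e.

**Theorem 1.** *Assume (6), and let $f\in\operatorname{co}F$.*

*(i) Let $p<2$, $s\in J$, $x\in X$ and $b\in L_p(Z)$. Then $Df^*(s,x)(v)$ is a d.d. container of the superposition operator defined by $f^*(s,\cdot,\cdot)$. It is uniform on the set of all $v=q(s)$ such that $q=K(w+b)$ and $|w|\le L|q|$ a.e.*

*(ii) If $p<2$, or more generally if* (N) *holds, then the distance in $C(J,X)$ from $z_\delta$ to $Q(f)$ tends to $0$ as $\delta\searrow0$.*

*(iii) If $p>2$, or more generally if* (N\*) *holds, there are $q_\delta\in Q(f)$ such that $z_\delta(t)-q_\delta(t)\to0$ weakly for every $t$.*

*(iv) For each $p\ge2$, the conclusion of (ii) fails for some system with a bounded generator.*

As $f^*$, $x$ and $b$ are arbitrary, (i) is the uniformity clause in condition (10) of Seierstad (1999) for the present systems. For $p<2$ that clause can therefore be omitted from his Theorem 1, which also allows infinite dimensional targets.

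**Corollary 1.** *Assume (6) and (7), and let $f^*$ be optimal in (5) with no terminal condition. If $p\neq2$, or if* (N) *or* (N\*) *holds, then*

$$\inf\{\phi'(x^*(T))q(T):q\in Q(f)\}\le0\quad\text{for all }f\in\operatorname{co}F. \tag{10}$$

**Theorem 2.** *Assume (6) and (7), and let $f^*$ be optimal in (5). Let $p\ne2$, or let* (N) *or* (N\*) *hold. Then there is a unit vector $(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^\nu$, with $\lambda_0\ge0$ and $\lambda\cdot(c-G(x^*(T)))\ge0$ for all $c\in C$, such that for $\psi=(\lambda_0\phi+\lambda\cdot G)'(x^*(T))$,*

$$\inf_B\ \sup_{f\in F_0}\ \langle\pi_B,\,f(x^*)-f^*(x^*)\rangle\le0 . \tag{11}$$

*The infimum is over measurable $B$ with $B\in\partial f^*$ a.e. If $p>2$ or* (N\*) *holds, $F_0=F$. If $p<2$ or* (N) *holds, $F_0$ is any subfamily for which $\{b_f:f\in F_0\}$ is equi-integrable.*

It is not claimed that the infima in (10) and (11) are attained. With no terminal condition, $\lambda_0=1$.

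Now let $p=2$ and $\Omega=\mathbb R^d$. Let $A_1,\dots,A_d$ be real symmetric $n\times n$ matrices, and let $S(t)$ be the orthogonal group that solves $\partial_tx+\sum_jA_j\partial_jx=0$. Take $T=7$; scaling gives any other horizon. Let $e_1$ be the first unit vector in $\mathbb R^n$.

**Theorem 3.** *(i) If the $A_j$ commute, then* (N) *and* (N\*) *hold, and hence so do the conclusions of Theorem 1(ii), (iii), Corollary 1 and Theorem 2.*

*(ii) If the $A_j$ do not commute, all these conclusions fail for a system*

$$\partial_tx+\sum_jA_j\partial_jx=g(t,\omega,x)+u(t)1_{[0,1/2]}(t)\beta(\omega)e_1,\qquad x(0)=0,\quad u(t)\in[0,1], \tag{12}$$

*with no terminal condition and a continuous linear $\phi$. Here $\beta\in C_c^\infty(\mathbb R^d)$, and $g$ is locally Lipschitz in all variables, is globally Lipschitz in $x$, and vanishes for $x=0$. More precisely,*

$$\phi(x^u(T))\le-\tfrac12\int_0^{1/2}u(t)\,dt\quad\text{for every measurable control }u,$$

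*so $u^*=0$ is optimal. But for the $f$ given by $u\equiv1$, one has $\phi(q(T))\ge\frac12$ for all $q\in Q(f)$, and $\langle\pi_B,b_f\rangle\ge\frac12$ for all measurable $B\in\partial f^*$, where $\psi=\phi$.*

*(iii) For $d\ge2$, the statement in (ii) holds for a scalar equation*

$$y_{tt}-\Delta y=g(t,\omega,y_t)+u(t)1_{[0,1/2]}(t)\beta(\omega), \tag{13}$$

*with zero initial data, written as a system for $x=(y_t,\nabla y)$.*

**Remark 1.** Theorem 3 shows that in $L_2$ the uniformity clause cannot be deleted from Theorem 1 of Seierstad (1999). His controllability condition is trivially met by taking $G=0$ and $C=\mathbb R$.

**Remark 2.** The only property of $D$ and $\partial f^*$ used in the counterexample is that they are bounded by the local Lipschitz rank of $g$ at $x^*(t,\omega)$. No other pointwise generalized derivative with this property can restore the conditions.

The proofs occupy Sections 5–9. Theorem 1(iv) is proved in the Appendix.

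## 5. Equi-integrable sets and d.d. containers

**Lemma 1.** *For $1\le p<2$, a bounded linear operator $U$ between two $L_p$-spaces maps equi-integrable sets to equi-integrable sets.*

**Proof.** It suffices to treat the set $\{|w|\le h\}$. Suppose that $|w_k|\le h$ and $\|1_{E_k}Uw_k\|\ge c>0$, with disjoint $E_k$. Choose unit vectors $\psi_k\in L_{p'}$, supported in $E_k$, with $\langle\psi_k,Uw_k\rangle\ge c$. Let $\epsilon_k$ be independent random signs. By Jensen's inequality, $\mathbb E\|\sum_{k\le N}\epsilon_kw_k\|\le N^{1/2}\|h\|$. Hence

$$Nc\le\mathbb E\Big\langle\sum_{k\le N}\epsilon_k\psi_k,\ U\sum_{k\le N}\epsilon_kw_k\Big\rangle\le N^{1/p'+1/2}\|U\|\,\|h\|.$$

Since $p'>2$, this is false for large $N$. □

Applying the lemma to $K$ and to $K^*$ gives the claim at the end of Section 3.

Let $\mathcal B$ be the set of measurable matrix fields on $Z$ with $|B|\le L$, and let $M_S=\sup_{t\in J}\|S(t)\|$. For $B_i\in\mathcal B$, the Volterra structure of $K$ gives $\|B_jK\cdots B_1K\|\le(LM_ST)^j/j!$. Let $\mathcal R$ be the bounded set of all operators

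$$R=I+\sum_{j\ge1}B_jK\cdots B_1K,\qquad B_1,B_2,\ldots\in\mathcal B.$$

It contains $R_B=(I-BK)^{-1}$ for each $B\in\mathcal B$. If $|w|\le L|q|$ a.e., then $w=Bq$ for some $B\in\mathcal B$. Therefore

$$q=K(w+b),\ \ |w|\le L|q|\quad\Longrightarrow\quad q=KR_Bb\ \text{ for some }B\in\mathcal B. \tag{14}$$

For the same reason, if $\Phi$ acts pointwise and has Lipschitz rank $L$, then

$$w=\Phi(Kw),\ \ w'=\Phi(Kw')+r\quad\Longrightarrow\quad\|w'-w\|\le\exp(LM_ST)\|r\|. \tag{15}$$

**Lemma 2.** *Under* (N), *the sets $\{Rb\}$ and $\{KRb\}$ are equi-integrable when $R$ ranges over $\mathcal R$ and $b$ over an equi-integrable set. Under* (N\*), *the set $\{R^*\pi:R\in\mathcal R\}$ is equi-integrable for each $\pi\in L_{p'}(Z)$.*

**Proof.** Equi-integrability is preserved by finite sums, by multiplication with uniformly bounded fields, and by $K$, respectively $K^*$. So the partial sums of any fixed length form an equi-integrable set. The tails of the series are uniformly small. □

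**Lemma 3.** *The set $Df^*(s,x)(v)$ is a d.d. container, uniform on every equi-integrable set $W\subset X$.*

**Proof.** Let $r_k\searrow0$ and $v_k\in W$. Along a subsequence, $r_kv_k\to0$ a.e. The pointwise distance from the difference quotient to $D^*f^*(s,\omega,\cdot)(x)(v_k)$ can be written $\gamma_k|v_k|$, where $0\le\gamma_k\le2L$. By (2) and homogeneity, $\gamma_k\to0$ a.e. Select nearest points measurably and apply (3). □

## 6. Generalized variational equations

**Proof of Theorem 1(i).** By (14), $q(s)=(KRb)(s)$ for some $R\in\mathcal R$. These functions form an equi-integrable set, by Lemma 2 and by Lemma 1 applied to $w\mapsto(Kw)(s)$. Now use Lemma 3. □

**Proof of Theorem 1(ii), (iii).** Write $z=z_\delta$, and put

$$w_0=\delta^{-1}\big(f^*(x^*+\delta z)-f^*(x^*)\big),\qquad b^\delta=(f-f^*)(x^*+\delta z).$$

Then $z=K(w_0+b^\delta)$ and $|w_0|\le L|z|$. By (14), $z$ is bounded in $C(J,X)$, so $\|b^\delta-b_f\|=O(\delta)$. Thus

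$$z=KR_\delta b_f+O(\delta),\qquad R_\delta\in\mathcal R.$$

Write $\operatorname{dist}(w_0,D(z))=\gamma_\delta|z|$, with $0\le\gamma_\delta\le2L$ and $\gamma_\delta=0$ where $z=0$. Every sequence $\delta\searrow0$ has a subsequence along which $\delta z_\delta\to0$ a.e. Along that subsequence $\gamma_\delta\to0$ a.e., by (2).

Put $q_j=K(w_j+b_f)$, and let $w_{j+1}$ be a measurable nearest point to $w_j$ in $D(q_j)$. Then $q_0-z=O(\delta)$ in $C(J,X)$, and

$$|w_1-w_0|\le\gamma_\delta|z|+L|q_0-z|,\qquad|w_{j+1}-w_j|\le L|K(w_j-w_{j-1})|\quad(j\ge1).$$

Hence $w_{j+1}-w_j=B_jK(w_j-w_{j-1})$ with $B_j\in\mathcal B$. It follows that $w_j$ converges to $w=w_0+R(w_1-w_0)$ for some $R\in\mathcal R$ depending on $\delta$. As $D$ is Lipschitz continuous with closed values, $q_\delta:=K(w+b_f)$ belongs to $Q(f)$. Moreover, in $C(J,X)$,

$$q_\delta-z_\delta=KRr_\delta+O(\delta),\qquad\text{where }|r_\delta|\le\gamma_\delta|z_\delta|. \tag{16}$$

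Under (N), Lemma 2 and (3) give

$$\|r_\delta\|\le\|\gamma_\delta KR_\delta b_f\|+O(\delta)\to0 .$$

This proves (ii).

Under (N\*), fix $t\in J$ and $\psi\in X^*$, and let $\pi\in L_{p'}(Z)$ represent the functional $w\mapsto\psi((Kw)(t))$. By Lemma 2 and (3),

$$|\psi((KRr_\delta)(t))|\le\|\gamma_\delta R^*\pi\|\,\|z_\delta\|\to0.$$

This proves (iii). □

The next lemma is the usual rapid switching argument.

**Lemma 4.** *Let $f=\sum_i\theta_if_i$ be a convex combination of members of $F$. Then $x^f$ is the limit in $C(J,X)$ of states $x^{f^{(k)}}$, where $f^{(k)}\in F$ equals $f_i$ on a set of times of measure $\theta_iT$.*

**Proof.** Cut $J$ into $k$ equal intervals, and divide each of them in the proportions $\theta_i$. The indicator functions of the resulting sets converge weak* to $\theta_i$. The functions $s\mapsto1_{[0,t]}(s)S(t-s)f_i(x^f)(s)$, $t\in J$, form a compact subset of $L_1(J,X)$. Hence $K(f^{(k)}(x^f)-f(x^f))\to0$ in $C(J,X)$, and Gronwall's inequality applies. □

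**Proof of Corollary 1.** Lemma 4 gives $\phi(x^{f^\delta}(T))\le\phi(x^*(T))$. Since $z_\delta$ is bounded, $\limsup_{\delta\searrow0}\phi'(x^*(T))z_\delta(T)\le0$. Apply Theorem 1(ii) or (iii). □

## 7. Proof of the maximum principle

*Penalization.* For $\eta>0$, let $\Psi(x)$ be the Euclidean distance from $(\phi(x),G(x))$ to $[\phi(x^*(T))+\eta^2,\infty)\times C$. By optimality, $\Psi(x^f(T))>0$ for all $f\in F$, while $\Psi(x^*(T))=\eta^2$. The map $f\mapsto x^f$ is bounded and $\sigma$-continuous. Ekeland's principle yields $f'\in F$, with $\sigma(f',f^*)\le\eta$, that minimizes $\Psi(x^f(T))+\eta\sigma(f,f')$.

*Mollification.* Fix a strictly positive $h\in L_p(\Omega,\mathbb R)$ and a smooth probability density $\varrho$ supported in the unit ball of $\mathbb R^n$. Put

$$f_\epsilon(s,\omega,y)=\int f(s,\omega,y+\epsilon h(\omega)v)\,\varrho(v)\,dv.$$

This function is $C^1$ in $y$, has rank $L$, and satisfies $|f_\epsilon-f|\le L\epsilon h$. Mollification commutes with switching and with convex combinations. By (15), the corresponding states satisfy $\sup_{f\in F}\|x^f_\epsilon-x^f\|=O(\epsilon)$.

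Thus $f'$ minimizes $\Psi(x_\epsilon^f(T))+\eta\sigma(f,f')$ to within $O(\epsilon)$. A second use of Ekeland's principle gives $f''\in F$, with $\sigma(f'',f')=O(\epsilon/\eta)$, such that for $x''=x_\epsilon^{f''}$,

$$\Psi(x^f_\epsilon(T))+2\eta\sigma(f,f'')\ge\Psi(x''(T))\quad\text{for all }f\in F. \tag{17}$$

Fix $\epsilon\le\eta$ so small that $\sigma(f'',f')\le\eta$ and $\Psi(x''(T))>0$.

*First order condition.* The function $\Psi$ is differentiable at $x''(T)$, with derivative $-\psi_\eta$, where $\psi_\eta=(\lambda_0^\eta\phi+\lambda^\eta\cdot G)'(x''(T))$. Here $(\lambda_0^\eta,\lambda^\eta)$ is the unit vector pointing from $(\phi,G)(x''(T))$ to its projection $(\hat\phi,\hat c)$ on the target set. Hence $\lambda_0^\eta\ge0$, and $\lambda^\eta\cdot(c-\hat c)\ge0$ for $c\in C$.

Put $B''=\partial_yf''_\epsilon(x'')\in\mathcal B$ and $b''_f=f_\epsilon(x'')-f''_\epsilon(x'')$. By dominated convergence and (15), the mollified state of $\delta f+(1-\delta)f''$ equals $x''+\delta KR_{B''}b_f''+o(\delta)$. By Lemma 4, (17) extends to this state, with $\delta T$ in place of $\sigma(f,f'')$. Dividing by $\delta$ gives

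$$\psi_\eta\big((KR_{B''}b''_f)(T)\big)\le2\eta T\quad\text{for all }f\in F. \tag{18}$$

*Passage to the limit.* Let $\eta$ run through a subsequence of $2^{-k}$ along which the multipliers converge to some $(\lambda_0,\lambda)$, and $x''\to x^*$ both in $C(J,X)$ and a.e. The limit multipliers have the stated sign properties, and $\psi_\eta\to\psi$ in norm. By (6), $b_f''\to b_f$ in $L_p(Z)$, uniformly in $f\in F$. Let $\pi_0\in L_{p'}(Z)$ represent $w\mapsto\psi((Kw)(T))$. Then (18) gives

$$\sup_{f\in F}\,\langle\pi_0,R_{B''}b_f\rangle\le o(1).$$

By the Borel–Cantelli lemma, for a.e. $s$ we eventually have $f''(s,\cdot,\cdot)=f^*(s,\cdot,\cdot)$. Then $B''(s,\omega)$ is an average of derivatives of $f^*(s,\omega,\cdot)$ at points tending to $x^*(s,\omega)$. So $\operatorname{dist}(B'',\partial f^*)\to0$ a.e. Let $B$ be a measurable nearest point to $B''$ in $\partial f^*$. Then $B\in\mathcal B$, $B''-B\to0$ a.e., and the resolvent identity gives

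$$\langle\pi_0,(R_{B''}-R_B)b_f\rangle=\big\langle R_{B''}^*\pi_0,\ (B''-B)KR_Bb_f\big\rangle .$$

Under (N), $\|(B''-B)KR_Bb_f\|\to0$ uniformly in $f\in F_0$, by Lemma 2 and (3). Under (N\*), $\|(B''-B)^\top R_{B''}^*\pi_0\|\to0$ for the same reason, and the $b_f$, $f\in F$, are bounded. In both cases the right hand side tends to $0$ uniformly on $F_0$. Since $\pi_B=R_B^*\pi_0$, (11) follows. □

## 8. Waves carried by Besicovitch sets

From now on the setting is that of Theorem 3, and the $A_j$ are assumed not to commute until the proof of Theorem 3(i). Put $A(\xi)=\sum_j\xi_jA_j$, and

$$J_1=[1,2],\qquad J_2=[3,4],\qquad J_3=[6,7].$$

Parts (ii) and (iii) are treated together.

- In case (ii), put $\Pi=I$ and $\mu=1$.
- In case (iii), $A(\xi)(x^1,x')=-(\xi\cdot x',x^1\xi)$, and we put $\Pi=e_1e_1^\top$ and $\mu=\frac12$.

The first lemma provides moving intervals that are disjoint during $J_1$ and $J_3$, but overlap heavily during $J_2$.

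**Lemma 5.** *Let $N\ge1$ and $\delta=2^{-N}$. There are a set $\Gamma\subset\delta\mathbb Z\cap[0,1)$ with at least $1/(2\delta)$ elements, and numbers $H(v)\in[0,1]$, such that the intervals*

$$I_v(t)=H(v)-(t-3)v+(0,\delta),\qquad v\in\Gamma,$$

*are disjoint for $t\le2$ and for $t\ge6$, while $\int_{J_2}\operatorname{meas}\bigcup_vI_v(t)\,dt\le5/N$.*

**Proof.** Put $[v]_l=2^{-l}\lfloor2^lv\rfloor$ and $H(v)=N^{-1}\sum_{l=0}^{N-1}[v]_l$. Then $H$ is nondecreasing and $0\le H(v)\le v$. Monotonicity gives disjointness for $t\le2$.

Let $\Gamma$ consist of the grid points at which $H(v)-2v$ is at most all its earlier values on the grid. The running minimum of $H(v)-2v$ starts at $0$ and ends at or below $-(1-\delta)$. It drops only at points of $\Gamma\setminus\{0\}$, each time by at most $2\delta$. So $\#\Gamma\ge1+(1-\delta)/(2\delta)$. On $\Gamma$ the function $H(v)-2v$ is nonincreasing, which gives disjointness for $t\ge6$.

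Finally let $s=t-3\in[0,1)$ and $m=\lfloor Ns\rfloor$. Then

$$H(v)-sv=\frac1N\sum_{l<N-m}[v]_l+\frac1N\sum_{l=N-m}^{N-1}([v]_l-v)-\Big(s-\frac mN\Big)v .$$

On a dyadic interval of length $2^{m-N}$, the first sum is constant, and the remaining terms together vary by at most $3\cdot2^{m-N}/N$. There are $2^{N-m}$ such intervals, so $\operatorname{meas}\bigcup_vI_v(t)\le3/N+2^{-m}$. Integrate over $s$. □

**Lemma 6.** *There are a number $c_1>0$, an open ball $\Omega_0\subset\mathbb R^d$, compact sets $E_N\subset J_2\times\Omega_0$, and functions $Y=Y^N$ with compact support in $J\times\Omega_0$, that have the following properties as $N\to\infty$.*

*(a) $|Y|\le1$ for $t\in J_1\cup J_3$. For $t\in J_2$, $Y$ vanishes outside $E_N$. Moreover, $\operatorname{meas}E_N\to0$.*

*(b) $Y_0:=Y(0)$ satisfies $c_1/5\le\|Y_0\|^2\le c_1$.*

*(c) Uniformly in $t\in J$,*

$$\|S(t)Y_0-Y(t)\|\to0, \tag{19}$$

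$$\Big\|\int_0^t\big(S(-s)\Pi S(s)Y_0-\mu Y_0\big)\,ds\Big\|\to0. \tag{20}$$

**Proof.** *An eigenvalue that is not affine.* Let $\mathcal H$ be the orthogonal complement of the span of the common eigenvectors of the $A_j$. It is invariant under the $A_j$, and it is nonzero because they do not commute. Let $\tau(\xi)$ be the largest eigenvalue of $A(\xi)$ on $\mathcal H$. Near a point $\xi_0\neq0$ where its multiplicity is least, the multiplicity is constant. So $\tau$ and its eigenprojection $P(\xi)$ are smooth on the closure of a small ball $O$ about $\xi_0$, with $0\notin\overline O$.

Suppose $\tau$ were affine on $O$, and let $a$ be a unit vector in the range of $P(\xi_0)$. The affine function $\tau(\xi)-a\cdot A(\xi)a$ is nonnegative on $O$ and vanishes at $\xi_0$, so it vanishes on $O$. Then $a$ is an eigenvector of $A(\xi)$ for all $\xi\in O$, hence of every $A_j$. This contradicts $a\in\mathcal H$. (Compare Motzkin and Taussky (1952).)

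After relabelling coordinates, the range of $\partial_1\tau$ on $O$ therefore contains an interval $[c_0-c_1,c_0]$ with $c_1>0$. In case (iii), $\tau(\xi)=|\xi|$.

*One packet.* Let $\xi\in O$, let $a$ be a unit vector in the range of $P(\xi)$, and let $\chi\in L_2(\mathbb R^d,\mathbb R)$. Put

$$y_\kappa(t,\omega)=\chi(\omega-t\nabla\tau(\xi))\cos\big(\kappa(\xi\cdot\omega-t\tau(\xi))\big)\,a.$$

Replace the cosine by the complex exponential. The Fourier transform of $S(t)y_\kappa(0)-y_\kappa(t)$ at $\kappa\xi+\zeta$ is then

$$\hat\chi(\zeta)\Big[e^{-it\kappa A(\xi+\zeta/\kappa)}-e^{-it(\kappa\tau(\xi)+\zeta\cdot\nabla\tau(\xi))}\Big]a .$$

As $\kappa\to\infty$, we have $P(\xi+\zeta/\kappa)a\to a$ and $\kappa(\tau(\xi+\zeta/\kappa)-\tau(\xi))\to\zeta\cdot\nabla\tau(\xi)$. By dominated convergence and taking real parts, $\|S(t)y_\kappa(0)-y_\kappa(t)\|\to0$ uniformly for $|t|\le14$. This is (19) for one packet.

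In case (ii), (20) is trivial. In case (iii), $\Sigma=2\Pi-I$ anticommutes with $A(\xi)$, so

$$S(-s)\Pi S(s)=\tfrac12I+\tfrac12\Sigma S(2s).$$

Since $\tau(\xi)\ne0$, the Riemann–Lebesgue lemma gives $\int_0^ty_\kappa(2s)\,ds\to0$ in $X$, uniformly in $t\in J$. So (20) holds for one packet.

*The sum.* For $v\in\Gamma$, choose $\xi_v\in O$ with $\partial_1\tau(\xi_v)=c_0-c_1v$, and let $\chi_v$ be the indicator function of $c_1I_v(0)\times[0,1]^{d-1}$. Let $Y$ be the sum of the corresponding packets. At time $t$, the packet with index $v$ vanishes unless $\omega_1\in c_0t+c_1I_v(t)$. All packets stay in a bounded set independent of $N$. Let $E_N$ be the union of their closed supports over $J_2$. Then (a) follows from Lemma 5.

For fixed $N$ we have $\|Y_0\|^2\le c_1$, and $\|Y_0\|^2\to\frac12c_1\delta\,\#\Gamma\ge c_1/4$ as $\kappa\to\infty$. Choosing $\kappa$ large enough for each $N$ gives (b) and (c). □

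Put $Z_0=[\frac12,7]\times\overline{\Omega}_0$ and $\mathbf e=1_{Z_0}e_1$. A *potential* is a bounded measurable matrix field vanishing outside $Z_0$. Its *response* is

$$\rho(V)=\langle\mathbf e,w\rangle,\qquad\text{where }w=V(\mathbf e+Kw). \tag{21}$$

Iteration gives

$$\rho(V)=\sum_{l\ge1}\int_{t_1<\dots<t_l}\big\langle\mathbf e(t_l),\,V(t_l)S(t_l-t_{l-1})\cdots V(t_2)S(t_2-t_1)V(t_1)\mathbf e(t_1)\big\rangle\,dt_1\cdots dt_l . \tag{22}$$

With $|\Omega_0|$ denoting the measure of $\Omega_0$, it follows that

$$|\rho(V)|\le\alpha(\Lambda):=|\Omega_0|\exp(7\Lambda)\quad\text{if }|V|\le\Lambda. \tag{23}$$

The next lemma shows that the values of $V$ on a set of arbitrarily small measure can dominate the response.

**Lemma 7.** *For every $M_0$ there is a $\Lambda\ge1$ with the following property. For every $\varepsilon>0$ there is a smooth potential $V=\Pi V\Pi$ such that*

$$|V|\le\Lambda,\qquad\operatorname{meas}\{|V|>1\}<\varepsilon,\qquad|\rho(V)|>M_0 .$$

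**Proof.** Let $\Lambda$ be a positive integer, and put

$$W_1=1_{J_1}(\Pi Y)e_1^\top,\qquad W_2=1_{E_N}\Pi,\qquad W_3=1_{J_3}e_1(\Pi Y)^\top .$$

These have norm at most $1$. The first emits the wave $Y$, the second amplifies it, and the third receives it. Write

$$r(a,b)=\rho(aW_1+\Lambda W_2+bW_3)=\sum_{j,k\ge0}r_{jk}a^jb^k .$$

The intervals $J_i$ have length one, so (22) gives $|r_{jk}|\le|\Omega_0|\exp(\Lambda)/(j!\,k!)$. It also gives

$$r_{11}=\Big\langle\int_{J_3}S(-t)\Pi Y(t)\,dt,\ \ U\int_{J_1}S(-t)\Pi Y(t)\,dt\Big\rangle,$$

where $U$ is the solution operator from $t=3$ to $t=4$ of $\dot\zeta=\Lambda S(-t)W_2(t)S(t)\zeta$. Note that $\|U\|\le\exp(\Lambda)$.

Keep $\Lambda$ fixed and let $N\to\infty$. By (19) and (20), both integrals equal $\mu Y_0+o(1)$. By (19) and Lemma 6(a), $W_2(t)S(t)Y_0=\Pi S(t)Y_0+o(1)$ on $J_2$. Together with (20) and an integration by parts, this shows that $\zeta(t)=\exp(\mu\Lambda(t-3))Y_0$ satisfies the integrated form of the equation up to a uniform $o(1)$. By Gronwall's inequality, $UY_0=\exp(\mu\Lambda)Y_0+o(1)$. Hence, for large $N$,

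$$r_{11}=\mu^2\exp(\mu\Lambda)\|Y_0\|^2+o(1)\ge\frac{c_1}{40}\exp(\Lambda/2).$$

Let $\tilde r$ be the part of the series with $j,k\le\Lambda$. On $[-1,1]^2$,

$$|r-\tilde r|\le6|\Omega_0|\exp(\Lambda)/\Lambda!\,,$$

which is at most $1$ for large $\Lambda$. Bernstein's inequality states that a polynomial $P$ of degree at most $\Lambda$ has $|P'(0)|\le\Lambda\max_{[-1,1]}|P|$. Applied in each variable, it gives $r_{11}\le\Lambda^2\max|\tilde r|$. Thus

$$\max_{[-1,1]^2}|r|\ge\frac{c_1\exp(\Lambda/2)}{40\Lambda^2}-1 .$$

Fix $\Lambda$ so that the right hand side exceeds $M_0$. Then take $N$ so large that also $\operatorname{meas}E_N<\varepsilon$. A maximizing pair $(a,b)$ gives a potential with all the required properties except smoothness.

Finally, extend this potential by zero and mollify it. The bound $\Lambda$ is kept, and the bound $1$ is kept outside a small neighbourhood of the compact set $E_N$. By (15), $\rho$ is continuous under bounded a.e. convergence. □

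## 9. Proof of Theorem 3

**Proof of (i).** Diagonalize the $A_j$ simultaneously. Then $S(t)$ translates the $i$-th component with a constant velocity $v_i$. If $|w|\le h$, then

$$|Kw|(t,\omega)\le\sum_i\int_0^th(s,\omega-(t-s)v_i)\,ds,$$

and the right hand side belongs to $L_2(Z)$. This gives (N), and (N\*) follows in the same way. □

**Proof of (ii) and (iii).** The idea is to let $g$ act as different potentials at different amplitudes of the state. Two standard facts are used. Solutions propagate with speed at most $c=\max_{|\xi|=1}|A(\xi)|$, and $\int x\,d\omega$ is conserved by $S(t)$ for compactly supported $x$.

*Step 1. A path of potentials.* Put $\alpha=\alpha(1)$. By Lemma 7 and passage to a subsequence, there are a number $\Lambda$, a sign $\varsigma\in\{-1,1\}$, and smooth potentials $V^k=\Pi V^k\Pi$, $k\ge0$, with

$$|V^k|\le\Lambda,\qquad\operatorname{meas}\{|V^k|>1\}<2^{-k},\qquad\varsigma\rho(V^k)\le-(\alpha+2).$$

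Choose an integer $m\ge\alpha+3+\alpha(\Lambda)$. Let $Z_1$ be the union of $m$ spatial translates of $Z_0$ whose mutual distances exceed $7c$. From now on $\mathbf e=1_{Z_1}e_1$, and (21) is used for fields vanishing outside $Z_1$. By finite propagation speed, the response is the sum of the responses of the $m$ copies.

Define $V_\theta$ for $\theta\ge0$ as follows. At $\theta=km$, every copy carries the translate of $V^k$. While $\theta$ runs through $[km+i-1,km+i]$, the $i$-th copy changes linearly from $V^k$ to $V^{k+1}$. Then $|V_\theta|\le\Lambda$ and $|V_\theta-V_{\theta'}|\le2\Lambda|\theta-\theta'|$. At most one copy is changing at a time, so by (23),

$$m(\alpha+1)+\varsigma\rho(V_\theta)\le m(\alpha+1)-(m-1)(\alpha+2)+\alpha(\Lambda)\le-1\quad\text{for all }\theta. \tag{24}$$

By the Borel–Cantelli lemma, for a.e. $(t,\omega)$ we have $|V_\theta(t,\omega)|\le1$ for all large $\theta$.

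*Step 2. The nonlinearity.* Let $w_\theta=V_\theta(\mathbf e+Kw_\theta)$ and $y_\theta=\mathbf e+Kw_\theta$. The functions $y_\theta$ are bounded in $L_2(Z)$, depend continuously on $\theta$, and vanish outside a fixed bounded set. Fix $\eta\in(0,1)$, to be specified in Step 3. By compactness of $\{y_\theta:\theta\le k+1\}$, there are numbers $1\le a_0\le a_1\le\cdots$, tending to infinity, such that for $\theta\le k+1$:

- the norm of $\Pi y_\theta$ on the set where $\big|\log|\Pi y_\theta|\big|>a_k$ is at most $\eta$;
- the Lipschitz rank of $V_\theta$ in $(t,\omega)$ is at most $\exp(a_k)$.

Let $\ell$ be the continuous function on $[0,\infty)$ with $\ell(0)=0$ and slope $a_{k+1}/\eta$ on $[k,k+1]$. For $r>0$ put $\vartheta(r)=\ell^{-1}(\log^+(1/r))$, and define

$$g(t,\omega,y)=V_{\vartheta(|\Pi y|)}(t,\omega)\,y,$$

with $g=0$ when $\Pi y=0$. In case (iii), $g$ has only a first component and depends on $y$ only through its first component, as (13) requires.

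The quantity $r|\vartheta'(r)|$ is at most $1$, and it tends to $0$ as $r\to0$. With $r=|\Pi y|$ we have, for a.e. $y$,

$$|\partial_yg|\le|V_{\vartheta(r)}|+2\Lambda r|\vartheta'(r)|.$$

So $g$ has rank $3\Lambda$ in $y$. Since $\vartheta(r)\to\infty$ as $r\to0$, the local Lipschitz rank of $g$ at $y=0$ is at most $1$ for a.e. $(t,\omega)$. It is $0$ outside $Z_1$.

If $\vartheta(r)\in[k,k+1]$ with $k\ge1$, then $r\le\exp(-a_k)$, so $g(\cdot,\cdot,y)$ has rank at most $1$ in $(t,\omega)$. For $k=0$ this rank is at most $|y|\exp(a_0)$. Hence $g$ is locally Lipschitz in all variables.

*Step 3. Optimality.* Choose $\beta\in C_c^\infty(\mathbb R^d)$ equal to $1$ within distance $7c$ of the spatial projection of $Z_1$, and such that $\varsigma\int\beta=m(\alpha+1)$. Let $\Omega_1$ be a ball containing all points within distance $7c$ of $\operatorname{supp}\beta$, and put

$$\phi(x)=\varsigma\int_{\Omega_1}e_1\cdot x\,d\omega.$$

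The family of right hand sides in (12) satisfies (6).

Let $u$ be a control and $\bar u=\int_0^{1/2}u$. If $\bar u=0$, then $x^u=0$. Otherwise put $w=g(x^u)/\bar u$. Constants solve the homogeneous system, so $K(u1_{[0,1/2]}\beta e_1)=\bar ue_1$ on $Z_1$. As $g$ vanishes outside $Z_1$, this and the conservation law give

$$w=\bar u^{-1}g\big(\bar u(\mathbf e+Kw)\big),\qquad\phi(x^u(T))=\bar u\,\big[m(\alpha+1)+\varsigma\langle\mathbf e,w\rangle\big]. \tag{25}$$

Let $\theta=\vartheta(\bar u)\in[k,k+1]$. The function $w_\theta$ satisfies the first equation in (25) up to the residual

$$\big(V_\theta-V_{\vartheta(\bar u|\Pi y_\theta|)}\big)\Pi y_\theta .$$

The slope of $\ell$ is at least $a_k/\eta$ to the right of $k-1$. Hence $|\vartheta(\bar u|\Pi y_\theta|)-\theta|\le\eta$ wherever $\big|\log|\Pi y_\theta|\big|\le a_k$. The residual therefore has norm at most $2\Lambda\eta(\|y_\theta\|+1)$.

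By (15) with rank $3\Lambda$, we get $\|w-w_\theta\|\le C_1\eta$, where $C_1$ depends only on $\Lambda$ and $Z_1$. Fix $\eta$ so that $C_1\eta\|\mathbf e\|\le\frac12$. Then (24) and (25) give $\phi(x^u(T))\le-\bar u/2$.

*Step 4. Failure of the necessary conditions.* Here $u^*=0$ and $x^*=0$. For $u\equiv1$ we have $b_f=1_{[0,1/2]}\beta e_1$. By Step 2, each $q\in Q(f)$ satisfies $q=K(Bq+b_f)$ for a field $B$ with $|B|\le1$ that vanishes outside $Z_1$. Every measurable $B\in\partial f^*$ has the same two properties.

For any such $B$, the computation that gave (25), together with (23), yields

$$\langle\pi_B,b_f\rangle=\phi(q(T))=\tfrac12\big[m(\alpha+1)+\varsigma\rho(B)\big]\ge\tfrac12\big[m(\alpha+1)-m\alpha\big]\ge\tfrac12 .$$

Thus (10) fails, and (11) fails already for $F_0=\{f\}$. Finally, $f^\delta$ corresponds to $u\equiv\delta$, so $\phi(z_\delta(T))\le-\frac14$. The conclusions of Theorem 1(ii) and (iii) therefore fail as well. □

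## Appendix. Proof of Theorem 1(iv)

Let $p\ge2$, $\Omega=(0,1)$ and $T=2$. Let $r_k$, $k\ge0$, be the Rademacher functions. Choose disjoint sets $E_k$ of measure $2^{-(k+6)p}$, and put $h_k=2^{k+6}1_{E_k}$, so that $\|h_k\|=1$. By Bessel's inequality, $Ux=\sum_k\langle r_k,x\rangle h_k$ is bounded on $L_p(\Omega,\mathbb R)$. Put

$$\chi_k(y)=\big(1-\big|k+\log_2|y|\big|\big)_+,\qquad g(\omega,y)=y\sum_k\chi_k(y)r_k(\omega),\qquad g(\omega,0)=0.$$

The function $g$ is Lipschitz continuous in $y$, uniformly in $\omega$. Consider the system

$$\dot x_1=u1_{[0,1]},\qquad\dot x_2=1_{[1,2]}\,g(\omega,x_1),\qquad\dot x_3=Ux_2,\qquad\dot x_4=(x_3-1)_+,$$

with $x(0)=0$, $u(t)\in[0,1]$ and $u^*=0$.

Let $\bar u=\int_0^1u>0$. For $t\ge1$,

$$x_3(t)=\tfrac12(t-1)^2\,\bar u\sum_k\chi_k(\bar u)h_k .$$

Choose $k$ with $|k+\log_2\bar u|\le\frac12$. For $t\ge\frac32$ we have $x_3(t)\ge\bar uh_k/16\ge2$ on $E_k$, and so $(x_3(t)-1)_+\ge\bar uh_k/32$. Hence $\|x_4(2)\|\ge\bar u/64$.

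On the other hand, every solution of (8) has $q_4=0$. For the $f$ given by $u\equiv1$, the distance from $z_\delta$ to $Q(f)$ is therefore at least $1/64$ for all $\delta\in(0,1]$. □

In this example $u^*=0$ maximizes the Lipschitz criterion $\int x_1\,d\omega-64\|x_4\|$ at $t=2$. The directional derivative of this criterion equals $1$ at $q(2)$ for every $q\in Q(f)$. So for $p>2$, Corollary 1 does not extend to criteria that are merely directionally differentiable.

## References

Aubin, J.-P. and H. Frankowska (1990), *Set-Valued Analysis*, Birkhäuser, Boston.

Barbu, V. (1993), *Analysis and Control of Nonlinear Infinite Dimensional Systems*, Academic Press, Boston.

Brenner, P. (1966), "The Cauchy problem for symmetric hyperbolic systems in $L_p$", *Math. Scand.* 19, 27–37.

Christof, C., C. Clason, C. Meyer and S. Walther (2018), "Optimal control of a non-smooth semilinear elliptic equation", *Math. Control Relat. Fields* 8, 247–276.

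Fefferman, C. (1971), "The multiplier problem for the ball", *Ann. of Math.* 94, 330–336.

Filippov, A.F. (1967), "Classical solutions of differential equations with multi-valued right-hand side", *SIAM J. Control* 5, 609–621.

Kadec, M.I. and A. Pełczyński (1962), "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$", *Studia Math.* 21, 161–176.

Keich, U. (1999), "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$", *Bull. London Math. Soc.* 31, 213–221.

Meyer, C. and L.M. Susu (2017), "Optimal control of nonsmooth, semilinear parabolic equations", *SIAM J. Control Optim.* 55, 2206–2234.

Meyer-Nieberg, P. (1991), *Banach Lattices*, Springer, Berlin.

Motzkin, T.S. and O. Taussky (1952), "Pairs of matrices with property L", *Trans. Amer. Math. Soc.* 73, 108–114.

Seierstad, A. (1997), "Nonsmooth control problems in Banach state space", *Optimization* 41, 303–319.

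Seierstad, A. (1999), "Necessary conditions involving generalized directional derivatives for optimal control of nonsmooth retarded Volterra integral equations in Banach space", Memorandum 23/99, Department of Economics, University of Oslo.

Tiba, D. (1990), *Optimal Control of Nonsmooth Distributed Parameter Systems*, Lecture Notes in Mathematics 1459, Springer, Berlin.

Warga, J. (1975), "Necessary conditions without differentiability assumptions in optimal control", *J. Differential Equations* 18, 41–62.
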